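\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{D_{KL}}
\newcommand{\none}{n_{\mathrm{one}}}
\newcommand{\nint}{n_{\mathrm{int}}}

\begin{document}
\title{The Sample Complexity of Learning Generative Models under Local Privacy, with and without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many locally privatized samples are needed to learn a generative model of the raw data to Wasserstein error $\alpha$. The target is the image of a uniform latent variable of dimension $k\ge3$ under an arbitrary $\beta$-H\"older map into a space of larger dimension. When each user privatizes its sample once, we prove that the optimal sample size over all mechanisms and training methods is of order $\alpha^{-2-(k-2)/\beta}+\alpha^{-k-k/\beta}/(e^\eps+e^{-\eps}-2)$, at every privacy level $\eps$. When the server may interact with the users, we prove that the exponent of the second term is $(k+1)/2+O(1/\beta)$. For very smooth generators, the exponent of $1/\alpha$ is therefore $2$ without privacy, $(k+1)/2$ with interactive local privacy, and $k$ with one-shot local privacy. No locally private method escapes the curse of the latent dimension, and interaction roughly halves its exponent.
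\end{abstract}

\section{Introduction}
Under local differential privacy (LDP) \cite{KLNRS}, each user randomizes its own record before anyone else sees it, so that no curator has to be trusted. A generative model is a natural object to learn from such data, since it can afterwards be sampled at no further cost in privacy. Such a model is a map $G$ that turns a simple $k$-dimensional latent variable $Z$ into a sample $G(Z)\in\RR^d$.

Reshetova, Chen and \"Ozg\"ur \cite{RCO} proposed to add noise to each sample once and then train $G$ by entropic optimal transport. They showed that the population problem recovers the raw distribution and that the excess entropic risk decays as $n^{-1/2}$. Their bound for the Laplace mechanism contains a factor $e^{4\eps}$, and they leave the correct dependence on $\eps$ open. Their finite-sample guarantee compares the generated and target distributions only after noise has been added to both. It does not quantify how close the generated samples are to the raw data.

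Can any private method learn the raw distribution without a curse of dimensionality? What is the best trade-off between privacy and accuracy? And what is lost by privatizing once, instead of interacting with the users as in federated training?

We answer these questions for $\beta$-H\"older generators and the Wasserstein distance $W_1$. We do not assume that $G$ is injective, that its image is a manifold, or that $G(Z)$ has a density. For $\eps\le1$, the number of users needed for error $\alpha$ is as follows.
\begin{center}
\begin{tabular}{llc}
\toprule
Setting & Sample complexity & Exponent as $\beta\to\infty$\\
\midrule
No privacy \cite{Chae,SAL} & $\alpha^{-2-(k-2)/\beta}$ & $2$\\
Interactive LDP (Theorem~\ref{thm:int}) & $\eps^{-2}\alpha^{-(k+1)/2-O(1/\beta)}$ & $(k+1)/2$\\
One-shot LDP (Theorem~\ref{thm:one}) & $\eps^{-2}\alpha^{-k-k/\beta}$ & $k$\\
\bottomrule
\end{tabular}
\end{center}
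The paper makes three contributions.
\begin{itemize}
\item \emph{The one-shot trade-off.} We find the sample complexity up to constants, with no logarithmic gap, for every $\beta\ge1$ and every $\eps>0$.
\item \emph{A curse of dimensionality caused by privacy.} Even fully interactive protocols need order $\alpha^{-(k+1)/2}$ users at fixed $\eps$. This already holds for a finite-dimensional family of infinitely smooth generators.
\item \emph{The value of interaction.} We construct a protocol that attains this exponent as $\beta\to\infty$. For Lipschitz generators, in contrast, interaction gains only a constant factor.
\end{itemize}

\subsection{Connection to Tomography and Range Searching}
We first explain informally where the exponents come from. A smooth generator can fold the latent cube into several parallel sheets, spaced $w$ apart, near a hyperplane of $\RR^{k+1}$. Two such stacks can be at Wasserstein distance $w$ and yet have the same low-order moments in the normal direction. To distinguish them, a mechanism must be aligned with the hyperplane to within $w$, and there are $w^{-k}$ possible alignments. This is the smoothing property of the Radon transform, and it gives the exponent $k$.

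An interactive protocol can locate the hyperplane first. But a generator can also wrap the cube around a cylinder so that two of its faces meet along an invisible seam. Small gaps and overlaps at the seam move mass $w$ over distance $w$, so the error is $\alpha=w^2$. The seam has $w^{-(k-1)}$ possible orientations, and detecting mass $w$ costs $w^{-2}$ samples. This gives $w^{-(k+1)}=\alpha^{-(k+1)/2}$.

The hardest part of the paper shows that nothing worse can happen. We reduce to densities on $k$-dimensional charts and cut each chart into about $\alpha^{-k/2}$ cells, adapted to the candidates that are still plausible. As in geometric range searching, the cells can be ordered so that the difference of two candidates changes sign only about $\alpha^{-(k-1)/2}$ times. The privacy cost of comparing candidates is governed by this smaller number.

\subsection{Related Work}
Entropic projection is a form of maximum likelihood deconvolution \cite{RW}, and Gaussian deconvolution has logarithmic Wasserstein rates over general classes \cite{DM}. Here the mechanism is part of the optimization.

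Without privacy, Chae \cite{Chae} proved the lower bound in the first row of the table. St\'ephanovitch, Aamari and Levrard \cite[Theorem 4.1]{SAL} matched it up to logarithms, for $\beta\ge2$ and a toroidal latent space. The same exponent governs $(\beta-1)$-smooth densities on a cube \cite{NWB} or on an unknown manifold \cite{TY}. We claim no novelty for this exponent.

Minimax theory under LDP was developed in \cite{DJW}, and the dependence on large $\eps$ for finite alphabets is in \cite{YB}. Structured univariate densities are treated in \cite{AAS}. The closest result to ours is that of Albert, Chevallier, Laurent and Sacko \cite{ACLS}, for Sobolev densities on a known cube under adversarial losses. In that setting non-interactive mechanisms suffice for smoothness to remove the curse of dimensionality. We show that this fails for smooth generators. Private Wasserstein estimation with a trusted curator is studied in \cite{BSV,FMST,He}.

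Interaction is known to help for some classification problems \cite{KLNRS,DF} and for quadratic functionals \cite{BRS}. Moment matching along a hidden direction is a standard source of lower bounds \cite{DKS,DF}. It was used in \cite{CLL} to show statistical query hardness of ReLU generators as the dimension grows, while \cite{AK} studies statistical query estimation of regular manifolds. We use moment matching in fixed dimension, to obtain sharp exponents. Our upper bounds draw on minimum distance estimation \cite{Yat}, elimination of candidates by statistical queries \cite{Fel}, and the link between range searching and privacy \cite{MN}.

\section{Background and Problem Setup}
Throughout, $k\ge3$, $d\ge k+1$ and $\beta\ge1$ are fixed. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $(k,d,\beta)$, and $\alpha>0$ is smaller than such a constant. We write $Pf=\int f\,dP$.

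\subsection{Local Differential Privacy}
Each of $n$ users holds a sample in $[-1,1]^d$. In a \emph{fully interactive} protocol the server queries users in any order, possibly many times each. A message may depend on the sender's sample and private randomness, on public randomness, and on earlier messages. The protocol is $\eps$-LDP if, for every value of the public randomness, changing one sample changes the probability of each transcript by a factor of at most $e^\eps$. It is \emph{one-shot} if every user sends a single message, which does not depend on other messages. Transcripts take countably many values. Section~\ref{sec:onelb} also covers continuous one-shot outputs, such as those of the Laplace mechanism.

The privacy level enters through
\[
\rho=e^\eps+e^{-\eps}-2=(e^\eps-1)(1-e^{-\eps}),
\]
which is of order $\eps^2$ for $\eps\le1$ and of order $e^\eps$ for $\eps\ge1$.

\emph{Unary encoding} \cite{WBLJ}. A \emph{sketch} is a Markov kernel $K$ with finitely many outputs. We regard its output law $KP$ as a vector. Put $q=1/(e^\eps+1)$. A user draws $V\sim K(\cdot\mid X)$ and releases independent bits $B_v$, with mean $1/2$ for $v=V$ and mean $q$ otherwise. This is $\eps$-LDP. The average $\hat p$ of the vectors $((B_v-q)/(1/2-q))_v$ over users is an unbiased estimate of $KP$.

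\subsection{Smooth Generative Models}
Let $Z$ be uniform on $[0,1]^k$, and let $P_G$ be the law of $G(Z)$. The class $\cG_\beta$ consists of the maps $G:[0,1]^k\to[-1,1]^d$ each of whose coordinates satisfies two conditions. Its partial derivatives of order less than $\beta$ are bounded by $1$. Those of order $\lceil\beta\rceil-1$ are H\"older continuous for the $\ell_1$ norm, with exponent $\beta-\lceil\beta\rceil+1$ and constant $1$.

Thus $\cG_\beta\subseteq\cG_1$. Covering numbers in the supremum norm satisfy $\log N(\cG_\beta,r)\lesssim r^{-k/\beta}$ for $r\le1$ \cite{KT}. The loss is $W_1(P,Q)=\sup_f(P-Q)f$, where the supremum is over $1$-Lipschitz functions.

\subsection{Generative Models with LDP Data}
The samples are i.i.d.\ from $P_G$, with $G$ unknown. Let $\none(\alpha,\eps)$ be the least $n$ for which some one-shot $\eps$-LDP protocol and some estimator $\hat P$ satisfy
\[
\sup_{G\in\cG_\beta}\EE\,W_1(\hat P,P_G)\le\alpha .
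\]
Define $\nint(\alpha,\eps)$ in the same way for fully interactive protocols. Our lower bounds allow any $\hat P$. Our estimators have the form $P_{\hat G}$ with $\hat G\in\cG_\beta$.

\section{Main Results}
We begin with the setting of \cite{RCO}, in which the data are privatized once.

\begin{theorem}[One-shot privatization]\label{thm:one}
For every $\eps>0$,
\[
\none(\alpha,\eps)\asymp\alpha^{-2-(k-2)/\beta}+\rho^{-1}\alpha^{-k-k/\beta}.
\]
\end{theorem}

At fixed $\eps$ the minimax error is therefore of order $n^{-\beta/(k(\beta+1))}$, which is slower than $n^{-1/k}$ for every $\beta$. In particular, the parametric convergence of the entropic objective in \cite{RCO} cannot be turned into parametric convergence to the raw distribution, whichever $\eps$-LDP mechanism is used. The theorem also shows that one-shot privacy costs only a constant factor exactly when $\eps\ge(k-2+2/\beta)\log(1/\alpha)-O(1)$.

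The upper bound is the case $H=\alpha^{-k/\beta}$ of the following statement, which also applies to classes of Lipschitz neural networks.

\begin{proposition}\label{prop:upper}
Let $\cG\subseteq\cG_1$ and $1\le H\le\alpha^{-k}$. Suppose that $\log N(\cG,w\alpha)\lesssim Hw^{-k}$ for all $w\in(0,1]$. Then a one-shot $\eps$-LDP protocol with
\[
n\lesssim H^{1-2/k}\alpha^{-2}+\rho^{-1}H\alpha^{-k}
\]
users returns $\hat G\in\cG$ with $\EE W_1(P_{\hat G},P_G)\lesssim\alpha$ for all $G\in\cG$.
\end{proposition}

We next allow interaction. This includes training with locally privatized gradients over any number of passes, with total budget $\eps$ per user.

\begin{theorem}[Interactive privatization]\label{thm:int}
There is a constant $\gamma$, depending only on $k$ and $d$, such that for every $\eps>0$,
\[
\alpha^{-2}+\rho^{-1}\alpha^{-(k+1)/2}\;\lesssim\;\nint(\alpha,\eps)\;\lesssim\;\alpha^{-\gamma/\beta}\bigl(\alpha^{-2}+\rho^{-1}\alpha^{-(k+1)/2}\bigr).
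\]
The upper bound is attained by a protocol in which each user speaks once.
\end{theorem}

For large $\beta$, the two theorems give a polynomial gap between one-shot and interactive learning. For $k\ge4$ they give a second gap, between interactive and non-private learning. Neither gap is caused by the size of the class. The proofs show that $\rho^{-1}\alpha^{-k}$ users in the one-shot model, and $\rho^{-1}\alpha^{-(k+1)/2}$ users in the interactive model, are already needed for families with at most $k+1$ real parameters and one bit. In these families the derivatives of each order are bounded uniformly in $\alpha$.

For rough generators the classical perturbation of a density gives a better interactive bound.

\begin{proposition}\label{prop:classical}
For every $\eps>0$, $\nint(\alpha,\eps)\gtrsim\alpha^{-2-(k-2)/\beta}\bigl(1+\rho^{-1}\alpha^{-k/\beta}\bigr)$.
\end{proposition}

\begin{corollary}[Lipschitz generators]
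For $\beta=1$, $\nint(\alpha,\eps)\asymp\none(\alpha,\eps)\asymp\alpha^{-k}+\rho^{-1}\alpha^{-2k}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:one}, Proposition~\ref{prop:classical} and $\nint\le\none$.
\end{proof}

\section{Detailed Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{lemma}\label{lem:unary}
Let $m$ users with samples from $P$ apply unary encoding to a sketch $K$. Let $T$ be a finite set of vectors with $\|t\|_\infty\le1$ and $\|t\|_2^2\le A$. For $u\ge1$, with probability at least $1-4|T|e^{-u}$,
\[
\max_{t\in T}|\langle t,\hat p-KP\rangle|\lesssim\sqrt{1+A/\rho}\,\bigl(\sqrt{u/m}+u/m\bigr).
\]
The same bound holds in expectation with $u=1+\log|T|$.
\end{lemma}
\begin{proof}
Hoeffding's inequality controls the deviation of the average of $t_V$ from $\langle t,KP\rangle$. Given the variables $V$, the remaining error is $1/m$ times a sum of independent centered terms, one for each user and coordinate. We have $(1/2-q)^{-2}=4(1+4/\rho)$ and $q(1-q)(1/2-q)^{-2}=4/\rho$. So the terms of one user have total variance at most $1+4A/\rho$, and each is at most $2\sqrt{1+4A/\rho}$ in absolute value. Apply Bernstein's inequality and a union bound, then integrate the tail.
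\end{proof}

\emph{Multiscale rounding.} Let $\sigma_j=2^{-j}$, and let $J$ be the least integer with $\sigma_J\le\alpha$. The sketch $R_j$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\sigma_j$. Then
\begin{align}
\|R_j(P_G-P_{G'})\|_1&\lesssim\|G-G'\|_\infty/\sigma_j,\label{eq:lip}\\
W_1(P,Q)&\lesssim\alpha+\sum_{j=0}^J\sigma_j\|R_j(P-Q)\|_1.\label{eq:multi}
\end{align}
The first bound holds because the rounding probabilities are Lipschitz. For the second, let $f$ be $1$-Lipschitz with $f(0)=0$. Let $f_j$ be its multilinear interpolant on the grid of side $\sigma_j$, and put $f_{-1}=0$. Then $\|f-f_J\|_\infty\lesssim\alpha$. Also $f_j-f_{j-1}$ is the level-$j$ interpolant of values of size $\lesssim\sigma_j$, so $(P-Q)(f_j-f_{j-1})\lesssim\sigma_j\|R_j(P-Q)\|_1$.

\emph{The protocol.} Let $j_*\le J$ be the largest integer with $2^{j_*k}\le H$. Put
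\[
w_j=\bigl(1+\min\{|j-j_*|,J-j\}\bigr)^{-2},\qquad m=H^{1-2/k}\alpha^{-2}+\rho^{-1}H\alpha^{-k}.
\]
For each $j\le J$, a group of $\lceil mw_j\rceil$ users applies unary encoding to $R_j$, producing $\hat p_j$. Since $\sum_jw_j\lesssim1$ and $m\ge\max\{H,\alpha^{-2}\}$, this takes $\lesssim m$ users.

\emph{The discriminators.} Let $\cG^{(j)}=\cG$ for $j\le j_*$, and let $\cG^{(j)}\subseteq\cG$ be a minimal $w_j\alpha$-net for $j>j_*$. With $\operatorname{sign}0=0$, define
\[
T_j=\{\operatorname{sign}R_j(P_G-P_{G'}):G,G'\in\cG^{(j)}\},\qquad |x|_j=\max_{t\in T_j}|\langle t,x\rangle|.
\]
For all $G$ within $\sigma_j$ of a given member of $\cG_1$, the vectors $R_jP_G$ are supported in a common set of $\lesssim\sigma_j^{-k}$ grid points. Hence $\|t\|_2^2\lesssim\sigma_j^{-k}$ on $T_j$. Counting sign patterns over pairs from a $\sigma_j$-net of $\cG_1$ gives $\log|T_j|\lesssim\sigma_j^{-k}$. For $j>j_*$ we also have $|T_j|\le|\cG^{(j)}|^2$. In all cases,
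\[
1+\log|T_j|\lesssim\min\{\sigma_j^{-k},H\}\,w_j^{-k}.
\]
By \eqref{eq:lip}, all $G,G'\in\cG$ satisfy $\|R_j(P_G-P_{G'})\|_1\le|R_j(P_G-P_{G'})|_j+O(w_j\alpha/\sigma_j)$.

\emph{The estimator.} Let $\hat G$ minimize $\sum_j\sigma_j|\hat p_j-R_jP_{G'}|_j$ over $G'\in\cG$, up to an error $\alpha$. By \eqref{eq:multi}, the triangle inequality, Lemma~\ref{lem:unary} and $H\le m$,
\begin{align*}
\EE W_1(P_{\hat G},P_G)&\lesssim\alpha+\sum_j\sigma_j\EE|\hat p_j-R_jP_G|_j\\
&\lesssim\alpha+\sum_j\sigma_j\bigl(1+\rho^{-1/2}\sigma_j^{-k/2}\bigr)\sqrt{\min\{\sigma_j^{-k},H\}/m}\;w_j^{-k-1}.
\end{align*}
Since $k\ge3$, we have
\[
\sigma_j\min\{\sigma_j^{-k},H\}^{1/2}\lesssim H^{1/2-1/k}2^{-|j-j_*|/2},\qquad \sigma_j^{1-k/2}\lesssim\alpha^{1-k/2}2^{-(J-j)/2}.
\]
Each geometric factor absorbs $w_j^{-k-1}$. The sum is therefore $\lesssim H^{1/2-1/k}m^{-1/2}+\alpha^{1-k/2}\sqrt{H/(m\rho)}\le2\alpha$. \qed

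\subsection{Tools for the Lower Bounds}
We construct maps into $\RR^{k+1}$ with $\beta$-H\"older norm $\lesssim1$. Multiplying by a small constant and padding with zeros puts them in $\cG_\beta$ and changes $W_1$ by a constant factor. We leave this rescaling implicit.

\emph{Assouad's lemma} \cite{Tsy}. Let $P_v$, $v\in\{0,1\}^N$, satisfy $W_1(P_v,P_{v'})\gtrsim w\|v-v'\|_1/N$. Write $v^c$ for $v$ with bit $c$ flipped. If the KL divergence between the transcript laws under $P_v$ and $P_{v^c}$ is at most $1/2$ on average over $v$ and $c$, then every estimator has worst-case risk $\gtrsim w$. The average may include a random nuisance parameter that is revealed to the estimator after the protocol has run.

The next lemma uses the product form of interactive transcripts, as in \cite{JMNR,DR}.

\begin{lemma}\label{lem:info}
Let $P_0$ be a distribution and $P_u$ a random distribution with $P_u\ge P_0/2$. Suppose that $\EE_u((P_u-P_0)f)^2\le\lambda P_0f^2$ for all bounded $f$. Then the transcript laws $\Pi_0,\Pi_u$ of any fully interactive $\eps$-LDP protocol satisfy $\EE_u\KL(\Pi_0\|\Pi_u)\le n\lambda\rho$.
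\end{lemma}
\begin{proof}
Condition on the public randomness. The probability of a transcript $y$ factors as $\prod_iq_{i,y}(x_i)$. For every possible $y$, the function $q_{i,y}$ varies by a factor of at most $e^\eps$. Put $r_i(y)=P_uq_{i,y}/P_0q_{i,y}\ge1/2$. Then $\Pi_u=\Pi_0\prod_ir_i$. Also $\Pi_0r_i=1$, because $r_i\Pi_0$ is the transcript law when only user $i$ samples from $P_u$. Since $-\log r\le1-r+(r-1)^2$ for $r\ge1/2$,
\[
\KL(\Pi_0\|\Pi_u)\le\sum_i\Pi_0(r_i-1)^2.
\]
Now $r_i(y)-1=(P_u-P_0)f$ for $f=q_{i,y}/P_0q_{i,y}-1$. This function has $P_0$-mean zero, and $(e^\eps-1-f)(f+1-e^{-\eps})\ge0$. Integrating gives $P_0f^2\le\rho$.
\end{proof}

Let $\TT=\RR/\mathbb Z$. The following estimate quantifies the cost of not knowing a hyperplane.

\begin{lemma}\label{lem:radon}
Let $A\subset\RR^m$ be a cube. Let $(\Delta_x)_{x\in A}$ be a measurable family of signed measures on $\TT$ with bounded total variation, and suppose that $|\hat\Delta_x(\omega)|^2\le\lambda|\omega|^m$ for all $\omega\in\mathbb Z$. Then every bounded $f$ on $A\times\TT$ satisfies
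\[
\int_{\RR^m}\int_\TT\Bigl(\int_A\int_\TT f(x,a\cdot x+b+t)\,\Delta_x(dt)\,dx\Bigr)^2db\,da\le\lambda\int_{A\times\TT}f^2.
\]
\end{lemma}
\begin{proof}
As a function of $b$, the expression in parentheses has Fourier coefficients $\int_A\hat f(x,\omega)\overline{\hat\Delta_x(\omega)}e^{2\pi i\omega a\cdot x}dx$. The coefficient at $\omega=0$ vanishes. For $\omega\ne0$, Plancherel's theorem shows that its squared $L^2(da)$ norm is $|\omega|^{-m}\int_A|\hat f(x,\omega)|^2|\hat\Delta_x(\omega)|^2dx$. Sum over $\omega$.
\end{proof}

\emph{Folding.} Let $M=2^{k-1}$. Let $s^0_1,\dots,s^0_M$ list the even integers $l\in[0,k]$, each repeated $\binom kl$ times. Let $s^1_1,\dots,s^1_M$ list the odd ones in the same way. Then
\begin{equation}\label{eq:binom}
\sum_{i=1}^M\bigl(u^{s_i^0}-u^{s_i^1}\bigr)=(1-u)^k,\qquad\text{and hence}\qquad\sum_is_i^0=\sum_is_i^1 .
\end{equation}
Fix disjoint closed intervals $I_1,\dots,I_M\subset[0,1]$ of length $1/(2M)$, and a smooth function $\chi$ that maps each of them affinely onto $[0,1]$. In dimension $m\in\{k-1,k\}$, put $\Phi(z)=(\chi(z_1),z_2,\dots,z_m)$. Under $\Phi$, each slab $\{z_1\in I_i\}$ contributes density $1/(2M)$ on $[0,1]^m$.

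Let $\psi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)^m$, and equal to $1$ on $[1/4,3/4]^m$. Let $\varphi\ge0$ be smooth, nonzero and supported in $[1/4,3/4]^m$. When $[0,1]^k$ is cut into $N=h^{-k}$ cubes $c$ of side $h$, a subscript $c$ denotes the copy of a function translated and dilated to $c$.

\subsection{Proof of Proposition~\ref{prop:classical}}
Let $\zeta=\partial_1\psi$ and $\kappa=h^{\beta-1}/(4\|\zeta\|_\infty)$. Let $P_v$ have density $1+\kappa\sum_cv_c\zeta_c\in[3/4,5/4]$ on $[0,1]^k$. It is generated by the inverse of
\[
x\mapsto x+\kappa h\sum_cv_c\psi_c(x)\,e_1.
\]
By the implicit function theorem, the inverse has the same form, with $\psi$ replaced by a bump whose derivatives are bounded uniformly in $\kappa$. Since $\kappa h\asymp h^\beta$, its H\"older norm is $\lesssim1$.

The test functions $h\sum_c\pm\zeta_c$ give $W_1(P_v,P_{v'})\gtrsim h^\beta\|v-v'\|_1/N$. By data processing, each divergence in Assouad's lemma is $\lesssim n\kappa^2h^k$. For uniform $c$, the Cauchy--Schwarz inequality gives $\EE_c((P_{v^c}-P_v)f)^2\lesssim\kappa^2h^{2k}P_vf^2$. By Lemma~\ref{lem:info}, the average divergence is also $\lesssim n\rho\kappa^2h^{2k}$.

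Take $h^\beta$ to be a large constant multiple of $\alpha$. Risk at most $\alpha$ then forces $nh^{2\beta-2+k}\min\{1,\rho h^k\}\gtrsim1$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:onelb}
Proposition~\ref{prop:upper}, applied at a constant multiple of $\alpha$, gives the upper bound. Proposition~\ref{prop:classical} gives the first term of the lower bound. It remains to prove the second term.

\emph{Construction.} Put $w=h^\beta/(4k)$. Draw the nuisance parameter $(a,b)$ uniformly from $[0,1/(4k)]^k\times[0,1/4]$. With $x=\Phi(z)$, define
\[
G_v(z)=\Bigl(x,\;a\cdot x+b+w\sum_cs_i^{v_c}\psi_c(x)\Bigr)\qquad\text{if }z_1\in I_i,
\]
and omit the sum if $z_1$ lies in no $I_i$. This map is smooth, with H\"older norm $\lesssim1$. Let $P_v=P_{G_v}$.

\emph{Separation.} Since $w\le h$, the functions
\[
(x,t)\mapsto w\sum_c\pm\varphi_c(x)\cos\bigl(\pi(t-a\cdot x-b)/w\bigr)
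\]
have Lipschitz constant $\lesssim1$. Above the support of $\varphi_c$, the cosine equals $(-1)^{v_c}$ on all $M$ sheets. The latent points outside the slabs contribute equally for all $v$. Hence $W_1(P_v,P_{v'})\gtrsim w\|v-v'\|_1/N$.

\emph{Information.} Fix the public randomness and one user's channel $Q(y\mid\cdot)$. Put $Q_*(y)=\inf Q(y\mid\cdot)$, which is positive for every possible $y$, and put $f_y=Q(y\mid\cdot)-Q_*(y)$. Privacy gives $0\le f_y\le(e^\eps-1)Q_*(y)$ and $f_y\le(1-e^{-\eps})Q(y\mid\cdot)$. So, pointwise,
\begin{equation}\label{eq:budget}
\sum_yf_y^2/Q_*(y)\le\rho.
\end{equation}
Above $[0,1]^k$ the last coordinate of $G_v$ lies in $[0,1)$, which we identify with $\TT$. Up to sign, $(P_v-P_{v^c})f_y$ is the expression in Lemma~\ref{lem:radon} with $A=c$ and
\[
\Delta_x=\frac1{2M}\sum_i\bigl(\delta_{ws_i^0\psi_c(x)}-\delta_{ws_i^1\psi_c(x)}\bigr).
\]
By \eqref{eq:binom}, $|\hat\Delta_x(\omega)|^2\lesssim\min\{1,w|\omega|\}^{2k}\le w^k|\omega|^k$. Bounding the KL divergence by the $\chi^2$ divergence, and using Lemma~\ref{lem:radon} and \eqref{eq:budget}, we obtain
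\[
\sum_c\EE_{a,b}\KL(QP_v\|QP_{v^c})\le\sum_y\sum_c\frac{\EE_{a,b}((P_v-P_{v^c})f_y)^2}{Q_*(y)}\lesssim w^k\sum_y\int_{[0,1]^{k+1}}\frac{f_y^2}{Q_*(y)}\le\rho w^k.
\]
This bound extends to outputs in any standard Borel space. Indeed, every finite quantization of the output is $\eps$-LDP, and the divergences increase to their limits along a generating sequence of refining quantizations.

The messages are conditionally independent, so the average divergence in Assouad's lemma is $\lesssim n\rho w^kh^k$. Taking $w$ to be a large constant multiple of $\alpha$ gives $n\gtrsim\rho^{-1}\alpha^{-k-k/\beta}$. \qed

With $h=1$ and any $w\le1/(4k)$, the same proof gives $n\gtrsim\rho^{-1}\alpha^{-k}$ for the smooth family indexed by $(a,b)$ and one bit.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:int}}
The term $\alpha^{-2}$ follows from Proposition~\ref{prop:classical}.

\emph{Construction.} Fix a smooth probability density $\nu$ supported in $[1/3,2/3]$. For small $r,r'\ge0$, let $T_{r,r'}:[0,1]\to[r,1+r']$ be the inverse of $t\mapsto t-r-(r'-r)\int_0^t\nu$. It is smooth jointly in its argument and in $(r,r')$, and $T_{0,0}$ is the identity. Modulo $1$, it maps the uniform law to the density
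\begin{equation}\label{eq:circle}
1+\mathbf 1_{[0,r')}-\mathbf 1_{[0,r)}-(r'-r)\nu .
\end{equation}
Let $w$ be small, $a\in[0,1]^{k-1}$, $b\in[0,1]$ and $x=\Phi(z_1,\dots,z_{k-1})$. Put $(r,r')=w\psi(x)(s_i^0,s_i^1)$ if $z_1\in I_i$, and $(r,r')=(0,0)$ otherwise. Define
\[
G_{a,b}(z)=(x,\cos2\pi\vartheta,\sin2\pi\vartheta)\in\RR^{k+1},\qquad\vartheta=a\cdot x+b+T_{r,r'}(z_k).
\]
Its derivatives of each order are bounded uniformly in $(a,b,w)$. Let $P_{a,b}$ be its law, in the coordinates $(x,\vartheta)\in\RR^{k-1}\times\TT$. For $w=0$ the angle is uniform and independent of $x$, so the law is a distribution $P_0$ that does not depend on $(a,b)$. On $[0,1]^{k-1}\times\TT$, $P_0$ is at least half of Lebesgue measure.

Sum \eqref{eq:circle} over the sheets. By \eqref{eq:binom} the terms in $\nu$ cancel. Thus $P_{a,b}-P_0$ has density $g_x(\vartheta-a\cdot x-b)/(2M)$, where
\[
g_x=\sum_i\bigl(\mathbf 1_{[0,w\psi(x)s_i^1)}-\mathbf 1_{[0,w\psi(x)s_i^0)}\bigr).
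\]
The function $g_x$ equals $(-1)^l\binom{k-1}l$ on $[lw\psi(x),(l+1)w\psi(x))$ for $0\le l<k$, and vanishes elsewhere. In particular $|g_x|\le M/2$, so $P_{a,b}\ge P_0/2$.

\emph{Separation.} Multiply $\varphi(x)$ by the tent function of $\vartheta-a\cdot x-b$ with support $[0,w]$ and height $w/2$. The product has Lipschitz constant $\lesssim1$ on the cylinder, and $g_x=1$ wherever it is nonzero. Hence $W_1(P_{a,b},P_0)\gtrsim w^2$.

\emph{Information.} We have $\hat g_x(0)=0$. For $\omega\ne0$, \eqref{eq:binom} gives
\[
|\hat g_x(\omega)|^2=\frac{|1-e^{-2\pi i\omega w\psi(x)}|^{2k}}{(2\pi\omega)^2}\lesssim w^{k+1}|\omega|^{k-1}.
\]
For uniform $(a,b)$, Lemma~\ref{lem:radon} with $m=k-1$ yields $\EE_{a,b}((P_{a,b}-P_0)f)^2\lesssim w^{k+1}P_0f^2$. By Lemma~\ref{lem:info}, some $(a,b)$ satisfies $\KL(\Pi_0\|\Pi_{a,b})\lesssim n\rho w^{k+1}$.

If this divergence is at most $1/2$, Le Cam's two-point bound gives risk $\gtrsim w^2$. Taking $w^2$ to be a large constant multiple of $\alpha$ gives $n\gtrsim\rho^{-1}\alpha^{-(k+1)/2}$. \qed

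\subsection{Proof of the Upper Bound in Theorem~\ref{thm:int}}
In this subsection $\Lambda$ denotes a quantity $C\alpha^{-\gamma'/\beta}$, where $\gamma'$ depends only on $(k,d)$ and $C$ depends only on $(k,d,\beta)$. Its value may increase from one occurrence to the next. It absorbs powers of $\log(1/\alpha)$, and powers of itself whose exponents depend only on $(k,d)$.

\subsubsection{Semialgebraic tools}
Call a set \emph{tame} if it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. The bounds may depend on $(k,d,\beta)$ but not on $\alpha$, and the coefficients are arbitrary. A map is tame if its graph is tame. A \emph{hypersurface} is the zero set of a nonzero polynomial of bounded degree. The boundary of a tame set lies in a hypersurface. We use five known facts.
\begin{itemize}
\item[(F1)] A set defined from tame sets by a first-order formula of bounded length is tame. A tame relation has a tame selection. For fixed $r$, a tame function of one variable is $C^r$ outside a bounded number of points \cite{vdD}.
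\item[(F2)] Given $s$ tame sets in $\RR^m$, there is a partition of $\RR^m$ into $\lesssim s^{2m}$ tame sets such that each given set is a union of parts \cite{CEGS}.
\item[(F3)] Given a finite family $\Gamma$ of hypersurfaces in $\RR^m$ and $D\ge1$, there is a nonzero polynomial of degree at most $D$ such that each connected component of the complement of its zero set meets $\lesssim|\Gamma|/D$ members of $\Gamma$ \cite[Theorem 0.3]{Guth}. Any polynomial of degree $D$ has $\lesssim D^m$ such components, by the Milnor--Thom bound. Repetitions in $\Gamma$ are allowed, since the members can be made distinct by adjoining different hyperplanes.
\item[(F4)] Any $s$ points of $\RR^k$ can be ordered so that the indicator of every tame set, with given bounds, changes value $\lesssim s^{1-1/k}\log(2s)$ times along the order. This is the spanning path theorem of \cite{CW}, which applies because these sets have dual shatter exponent $k$.
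\item[(F5)] A hypersurface meets $\lesssim\sigma^{1-k}$ of the closed cubes in the grid of side $\sigma\le1$ on $B=[-1,2]^k$ \cite{Won}.
\end{itemize}

Call a function \emph{piecewise tame} if its domain splits into at most $\Lambda$ tame sets on each of which it is tame. Integrals and long sums of tame functions need not be tame, so we need the following approximation. Its derivative bound is a standard step in the Yomdin--Gromov method \cite{Gro}.

\begin{lemma}\label{lem:tame}
Let $\xi=\alpha^{k+1}$. Let $F$ on $B$ be a sum of at most $\Lambda$ functions $y\mapsto\int_{[0,1]^{k+d}}f(y,u)\,du$, each with $f$ tame and $|f|\le1$. Then some piecewise tame $\tilde F$ satisfies $\|F-\tilde F\|_{L^1(B)}\le\Lambda\xi$.
\end{lemma}
\begin{proof}
Put $r=\lceil\beta\rceil$, so that $\xi^{-1/r}\le\Lambda$.

\emph{One variable.} Let $f(x,t)$ be tame and bounded, with $t$ in a fixed bounded interval. By (F1) there is a bounded number of breakpoints, tame in $x$, between which $f(x,\cdot)$ is $C^{r+1}$ and its first $r+1$ derivatives have constant sign. We count the ends of the interval as breakpoints. At distance $\ell$ from the nearest breakpoint,
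\[
|\partial_t^jf|\lesssim\|f\|_\infty\,\ell^{-j}\qquad(j\le r).
\]
This follows by induction on $j$. The function $|\partial_t^jf|$ is monotone, and we apply the mean value theorem over a distance $\ell/2$ in the direction in which it increases.

Cut each interval between breakpoints dyadically toward both ends, down to relative length $\xi$. Cut each dyadic part into $\lceil\xi^{-1/r}\rceil$ equal parts. Replace $f$ by $0$ on the two end parts, and by its Lagrange interpolant at $r$ equally spaced interior nodes on each other part. For every $x$, the error in $L^1(dt)$ is $\lesssim\xi\|f\|_\infty$.

The approximant is a sum of $\Lambda$ \emph{elementary} functions, each bounded by $O(\|f\|_\infty)$. By this we mean tame functions that are polynomials of degree less than $r$ in $t$ between two tame endpoints and vanish elsewhere. The integral in $t$ of an elementary function is tame in $x$. After $k+d$ applications we may therefore assume, at the cost of an error $\Lambda\xi$, that $F$ is a sum of $\Lambda$ bounded tame functions.

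\emph{Sums.} We approximate such sums by induction on the number of variables. With no variables there is nothing to prove. Write $y=(x,t)$, and replace $F$ by a sum $F_1$ of $\Lambda$ elementary functions as above. List all their endpoints, and the two ends of the range of $t$, as $t_1(x),t_2(x),\dots$. Between two consecutive values $t_a(x)<t_b(x)$, the function $F_1$ is a polynomial in $t$ of degree less than $r$. So it equals
\[
\sum_{l=1}^rc_{abl}(x)\,L_l\Bigl(\frac{t-t_a}{t_b-t_a}\Bigr),\qquad c_{abl}(x)=F_1\Bigl(x,\,t_a+\tfrac l{r+1}(t_b-t_a)\Bigr),
\]
where the $L_l$ are fixed Lagrange polynomials.

There are $\Lambda$ functions $c_{abl}$, and each is a sum of $\Lambda$ bounded tame functions of $x$. By induction, replace each by a piecewise tame function. The total added error is $\Lambda\xi$. By (F2), the domain of $x$ splits into $\Lambda$ tame sets on which the order of the endpoints is constant and every replacement is tame. Over such a set and between consecutive endpoints, the displayed expression involves only $r$ terms, so it is tame. Set $\tilde F=0$ on the graphs of the endpoints.
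\end{proof}

\subsubsection{A finite set of candidates}
Let $\{G_\theta:\theta\in\Theta\}\subset\cG_\beta$ be an $\alpha^3$-net with $\log|\Theta|\le\Lambda$. Let $g_\theta$ be the piecewise Taylor approximation of $G_\theta$ on a grid of $\Lambda$ cubes, with error at most $\alpha^3$.

Let $U$ be uniform on $[-\alpha,\alpha]^d$. Write $p_\theta$ for the law of $g_\theta(Z)+U$, and $p$ for the law of $G(Z)+U$, where $G$ is the true generator. Each user adds $U$ to its own sample, so we may apply sketches to $p$. Some $\theta^*$ satisfies $\|p-p_{\theta^*}\|_1\lesssim\alpha^2$. Also $W_1(p,P_G)\lesssim\alpha$ and $W_1(p_\theta,P_{G_\theta})\lesssim\alpha$.

The next lemma is the core of the proof. It says that any set of candidates contains many pairs that are either close or cheap to tell apart.

\begin{lemma}\label{lem:split}
For every nonempty $\Theta'\subseteq\Theta$ there are at most $\Lambda$ sketches with the following property. If $\theta,\theta'$ are independent and uniform on $\Theta'$, then with probability at least $1/40$ the pair is
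\begin{itemize}
\item \emph{close}, meaning that $W_1(p_\theta,p_{\theta'})\le\Lambda\alpha$, or
\item \emph{separated}, meaning that $\langle t,K(p_\theta-p_{\theta'})\rangle\ge\alpha$ for one of the sketches $K$ and some $t$ with $\|t\|_\infty\le1$ and $\|t\|_2^2\le\Lambda\alpha^{(3-k)/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\eta=\sqrt\alpha$.

\emph{Step 1: a common support.} The support $S_\theta$ of $p_\theta$ is a union of $\Lambda$ tame \emph{patches} $g(Q)+[-\alpha,\alpha]^d$, where $Q$ is a closed grid cube and $g$ is the polynomial piece of $g_\theta$ on $Q$. Apply (F3) in $\RR^d$, with $D=\Lambda$, to the boundaries of all patches of all $\theta\in\Theta'$. We obtain at most $\Lambda$ connected cells that cover almost all of $\RR^d$. Each meets $\partial S_\theta$ for at most a quarter of the $\theta\in\Theta'$.

Call a cell \emph{heavy} if it lies in $S_\theta$ for at least half of the $\theta$, and \emph{light} otherwise. By connectedness, a light cell is disjoint from $S_{\theta'}$ for at least a quarter of the $\theta'$. Call $\theta$ \emph{exposed} if $p_\theta$ gives mass at least $\alpha$ to some light cell. If a tenth of the $\theta$ are exposed, the sketch that reports the cell separates a fraction $1/40$ of the pairs, with $t$ the indicator of one cell. We may thus assume that fewer than a tenth are exposed.

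For any family of heavy cells, some $S_\theta$ contains half of them. So $O(\log\Lambda)$ supports cover all heavy cells. Their union $S$ consists of $\Lambda$ patches, and $p_\theta(S^c)\le\Lambda\alpha$ whenever $\theta$ is not exposed.

\emph{Step 2: charts.} By (F2), split $S$ into $\Lambda$ tame sets $A_i$, each inside one patch $g(Q)+[-\alpha,\alpha]^d$. By (F1), choose a tame map $\tau_i:A_i\to Q$ with $\|x-g(\tau_ix)\|_\infty\le\alpha$. Let $G_i$ be the member of the net from which this patch came, extended to a Lipschitz map on $B$.

Let $X\sim p_\theta$, and let $U'$ be independent and uniform on $[-\alpha,\alpha]^k$. On the event $X\in A_i$ we have $\|X-G_i(\tau_iX+U')\|\lesssim\alpha$. Let $q_{\theta,i}$ be the sub-probability density of $\tau_iX+U'$ on this event. For a given pair and chart, abbreviate $q=q_{\theta,i}$ and $q'=q_{\theta',i}$, and write $q(c)=\int_cq$.

Let $\mathcal D_\sigma$ be the grid of side $\sigma$ on $B$, where $\sigma$ ranges over the powers of $2$ in $[\eta,1]$. If $f$ is $1$-Lipschitz and $f(0)=0$, then $f\circ G_i$ is bounded and Lipschitz. Expand it in successive piecewise constant approximations on these grids, leaving a remainder of size $\lesssim\eta$. If neither $\theta$ nor $\theta'$ is exposed, this gives
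\begin{equation}\label{eq:charts}
W_1(p_\theta,p_{\theta'})\lesssim\Lambda\alpha+\sum_i\Bigl(\eta\|q-q'\|_1+\sum_\sigma\sigma\sum_{c\in\mathcal D_\sigma}|(q-q')(c)|\Bigr).
\end{equation}

The function $(2\alpha)^kq_{\theta,i}$ is a sum of $\Lambda$ integrals of tame indicators with respect to $(Z,U)$. Apply Lemma~\ref{lem:tame}, rescale, and clip the result to $[\alpha,\alpha^{-k}]$. We obtain a piecewise tame $\tilde q_{\theta,i}$ with values in this interval and with
\begin{equation}\label{eq:approx}
\|q_{\theta,i}-\tilde q_{\theta,i}\|_1\le\Lambda\alpha.
\end{equation}
For each pair and chart, $E=\{\tilde q>\tilde q'\}$ is a union of $\Lambda$ tame sets.

\emph{Step 3: the sketches.} Consider a chart $i$ and an ordered partition $\cC$ of $B$ into at most $\Lambda\eta^{-k}$ parts. For each $l\le\log_2|\cC|$, group the parts into consecutive blocks of $2^l$. Form the sketch that reports the block containing $\tau_iX+U'$ if $X\in A_i$, and a dummy symbol otherwise.

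Suppose these sketches do not separate the pair. Let $\sigma\in[\eta,1]$, and let $s\in\{\pm1\}^\cC$ have at most $\Lambda\sigma^{1-k}$ sign changes. We claim that
\begin{equation}\label{eq:runs}
\sigma\sum_{c\in\cC}s_c\,(q-q')(c)\le\Lambda\alpha.
\end{equation}
Each run of equal signs is a disjoint union of blocks, with at most two of each size. The left side is therefore a sum, over $l$, of terms $\langle t,K(p_\theta-p_{\theta'})\rangle$ with $\|t\|_\infty\le1$ and
\[
\|t\|_2^2\le\Lambda\sigma^{3-k}\le\Lambda\eta^{3-k}=\Lambda\alpha^{(3-k)/2}.
\]
Each term is less than $\alpha$, which proves the claim.

We include these sketches for every chart and for each ordered partition in Steps 4 and 5. There are at most $\Lambda$ of them, and none depends on the pair.

\emph{Step 4: coarse scales.} Order $\mathcal D_\sigma$ row by row. Put $s_c=1$ if $(\tilde q-\tilde q')(c)>0$, and $s_c=-1$ otherwise. Two adjacent closed cubes that miss $\partial E$ have the same sign. By (F5), and since there are $\lesssim\sigma^{1-k}$ rows, $s$ has at most $\Lambda\sigma^{1-k}$ sign changes. If the pair is not separated, \eqref{eq:approx} and \eqref{eq:runs} give
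\begin{equation}\label{eq:coarse}
\sigma\sum_{c\in\mathcal D_\sigma}|(q-q')(c)|\le\Lambda\alpha.
\end{equation}

\emph{Step 5: fine scales.} Fix a chart $i$. For each $\theta\in\Theta'$, consider the sets $\{\log\tilde q_{\theta,i}>l\eta\}$ for the integers $l$ with $\alpha\le e^{l\eta}\le\alpha^{-k}$. Their boundaries lie in $\Lambda/\eta$ hypersurfaces, counted separately for each $l$. Apply (F3) in $\RR^k$ to all of these, with $D=\Lambda/\eta$, and multiply the polynomial by the equations of the faces of $B$. Up to a null set, this partitions $B$ into a family $\cC$ of at most $\Lambda\eta^{-k}$ connected cells. Each cell meets, on average over $\theta$, at most one of the hypersurfaces of $\theta$.

Let $o_\theta(c)$ be the oscillation of $\log\tilde q_{\theta,i}$ on $c$. For every level $l\eta$ strictly between the infimum and the supremum, the corresponding boundary meets $c$. Hence
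\begin{equation}\label{eq:osc}
\EE_\theta\,o_\theta(c)\le2\eta\qquad\text{for every }c\in\cC.
\end{equation}
Choose a point $y_c$ in each cell, and order the cells by applying (F4) to these points.

Now fix a pair and a cell. Write $\mu=\tilde q(c)$, $\mu'=\tilde q'(c)$, $o=o_\theta(c)$ and $o'=o_{\theta'}(c)$, and put $e_c=\mu'o+\mu o'$. On $c$ we have $\tilde q\ge e^{-o}\mu/|c|$, and likewise for $\tilde q'$. So
\[
\int_c\min\{\tilde q,\tilde q'\}\ge\min\{\mu,\mu'\}(1-o-o')\ge\min\{\mu,\mu'\}-e_c,
\]
and therefore $\int_c|\tilde q-\tilde q'|\le|\mu-\mu'|+2e_c$.

Call $c$ \emph{rough} if $\max\{o,o'\}>1$. On a rough cell, choose $s_c\in\{\pm1\}$ with $s_c(\mu-\mu')\ge0$. On any other cell, put $s_c=1$ if $y_c\in E$, and $s_c=-1$ otherwise.

Suppose that $s_c=1$ but $\mu<\mu'$. Then $c$ is not rough and $\tilde q(y_c)\ge\tilde q'(y_c)$, which implies $\mu e^{o'}\ge\mu'e^{-o}$. Hence
\[
\mu'-\mu\le\mu'(1-e^{-o})+\mu(e^{o'}-1)\le2e_c.
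\]
The case $s_c=-1$, $\mu>\mu'$ is symmetric. So on every cell
\begin{equation}\label{eq:cell}
\int_c|\tilde q-\tilde q'|\le s_c(\mu-\mu')+6e_c.
\end{equation}

Each product in $e_c$ has one factor that depends on $\theta$ and one that depends on $\theta'$. By independence and \eqref{eq:osc}, the sum of $e_c$ over all cells and charts has mean at most $\Lambda\eta$. Each cell is rough with probability at most $4\eta$, so the total number of rough cells has mean at most $\Lambda\eta^{1-k}$. By Markov's inequality, with probability at least $8/10$ both quantities are at most ten times these bounds.

On this event, (F4) and the bound on rough cells show that $s$ has at most $\Lambda\eta^{1-k}$ sign changes in every chart. If the pair is not separated, then \eqref{eq:approx}, \eqref{eq:cell} and \eqref{eq:runs} with $\sigma=\eta$ give
\begin{equation}\label{eq:fine}
\eta\|q-q'\|_1\le\Lambda\alpha+\Lambda\eta^2\le\Lambda\alpha.
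\end{equation}

With probability at least $6/10$, this event holds and neither member of the pair is exposed. Then the pair is either separated, or close by \eqref{eq:charts}, \eqref{eq:coarse} and \eqref{eq:fine}.
\end{proof}

\subsubsection{The protocol}
Start with $\Theta'=\Theta$ and an empty list. While $\Theta'$ is nonempty, apply Lemma~\ref{lem:split} and take one of two steps.
\begin{itemize}
\item If at least $1/80$ of the pairs are close, some $\theta_0$ is close to at least $1/80$ of $\Theta'$. Add $\theta_0$ to the list, and delete every candidate close to it.
\item Otherwise at least $1/80$ of the pairs are separated. Choose one witness $(K,t)$ for each such pair. Run unary encoding for each sketch on fresh users. Delete every $\theta$ for which $|\langle t,Kp_\theta-\hat p\rangle|>\alpha/3$ for some chosen witness.
\end{itemize}
The second step deletes at least one member of each separated pair. So every step deletes at least $1/160$ of $\Theta'$, and there are $\lesssim1+\log|\Theta|\le\Lambda$ steps.

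Each sketch has at most $|\Theta|^2$ witnesses. By Lemma~\ref{lem:unary}, if each sketch receives
\[
\Lambda\alpha^{-2}\bigl(1+\rho^{-1}\alpha^{(3-k)/2}\bigr)=\Lambda\bigl(\alpha^{-2}+\rho^{-1}\alpha^{-(k+1)/2}\bigr)
\]
users, then with probability at least $1-\alpha$ all estimates of $\langle t,Kp\rangle$ in all steps have error at most $\alpha/4$. Since $\|p-p_{\theta^*}\|_1\le\alpha/12$, the candidate $\theta^*$ is then never deleted in a step of the second kind. So it is deleted in a step of the first kind, and the list contains some $\theta_0$ with $W_1(p_{\theta_0},p)\le\Lambda\alpha$.

It remains to select from the list, which has at most $\Lambda$ members. For each pair in it, fix a $1$-Lipschitz $f$ with $f(0)=0$ that attains their $W_1$ distance. These functions are uniformly bounded on the support of $p$. So each $pf$ can be estimated through a sketch with two outputs. With $\Lambda\alpha^{-2}(1+\rho^{-1})$ fresh users, all these estimates have error at most $\alpha$ with probability at least $1-\alpha$.

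Let $\hat\theta$ be the member of the list whose values $p_\theta f$ have the smallest maximal deviation from the estimates. The function chosen for the pair $(\hat\theta,\theta_0)$ shows that
\[
W_1(p_{\hat\theta},p_{\theta_0})\le2W_1(p_{\theta_0},p)+2\alpha.
\]
Output $G_{\hat\theta}$. Since $k\ge3$ and the loss is bounded, we have used $\Lambda(\alpha^{-2}+\rho^{-1}\alpha^{-(k+1)/2})$ users and achieved risk $\Lambda\alpha$. Each user sent one $\eps$-LDP message.

Finally, write the last $\Lambda$ as $C\alpha^{-\gamma'/\beta}$. If $\beta\ge2\gamma'$, run the protocol with the parameter $\alpha_1$ defined by $C\alpha_1^{1-\gamma'/\beta}=\alpha$. Then $1/\alpha_1\lesssim\alpha^{-1-2\gamma'/\beta}$, and the stated bound follows for some $\gamma=\gamma(k,d)$. If $\beta<2\gamma'$, it follows from Theorem~\ref{thm:one} once $\gamma\ge4k\gamma'$. \qed

\section{Discussion and Conclusion}
Without privacy, a smooth generator is no harder to learn than a smooth density. Under local privacy it is much harder, because it can create thin structures in places that the mechanism does not know in advance. A one-shot mechanism pays for every possible position of the support. An interactive protocol can find the support, but it still pays for every possible position of a seam inside it. These two costs give the exponents $k$ and $(k+1)/2$, and our upper bounds show that no larger cost arises as $\beta\to\infty$.

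Several questions remain. The interactive exponent is determined for $\beta=1$ and in the limit $\beta\to\infty$, but only up to $O(1/\beta)$ in between. The exponents in Theorem~\ref{thm:one} do not involve the ambient dimension $d$, but our constants and $\gamma$ do. We treat pure LDP with $k\ge3$ and $d>k$. Finally, our estimators are not computationally efficient, and we do not know whether entropic optimal transport with a suitable mechanism attains the one-shot rate.

\end{document}
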